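# Limits of Overparameterization under Shared SGD Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Width is often said to help gradient methods by giving them many independent attempts. For example, gradient flow finds all $p$ directions of an orthogonal multi-index model using $O(p\log p)$ neurons. Under stochastic gradient descent (SGD), however, all neurons see the same samples. We determine what this costs for vanilla SGD on a two-layer ReLU network with the correlation loss. On the initial plateau, the shared noise pulls each pair of neurons toward one angle $\theta\approx37.8^\circ$, which does not depend on the target. For additive targets of any even information exponent, we then find the limiting joint law of the directions that the neurons eventually learn. Above a critical step size, finding all $p$ directions, or even a constant fraction of them, takes width $p^{\pi/\theta+o(1)}\approx p^{4.76}$. At every width, the resulting network explains at most a $p^{-0.88}$ fraction of the target's variance. Dropout at rate one half leaves the population loss unchanged, but lowers the width exponent to about $1.42$.

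**Keywords:** Multi-Index, SGD, Overparameterization, Lower Bounds, Dropout

## 1. Introduction

When a target function depends on several hidden directions, different neurons must find different directions. The usual explanation of how this happens is a lottery. Each neuron moves toward the direction that it overlaps most at initialization, and a wide layer holds enough independent tickets to collect them all. Şimşek et al. (2024) prove this for gradient flow on the correlation loss, where $O(p\log p)$ neurons suffice for $p$ orthogonal directions. Analyses of online SGD on such targets use steps small enough that initialization still decides the outcome (Oko et al., 2024; Ren and Lee, 2024; Ren et al., 2025). Edelman et al. (2023) develop a similar view of width for sparse parities.

Barzilai and Shamir (2026) recently studied unmodified SGD in dimension $d$, with step sizes up to roughly $d^{-1/2}$. They showed that a neuron behaves like a random walk of growing norm for about $d^{k-1}$ iterations, where $k\ge2$ is the information exponent of the target (Ben Arous et al., 2021). They pass from one neuron to a wide layer by a union bound, which requires no knowledge of the joint law of the neurons.

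Their picture poses a problem for the lottery. If the step size is much larger than $d^{-k/2}$, the random walk overwrites the initialization before learning begins. The tickets are then drawn by the gradient noise, and all neurons get their noise from the same samples. This suggests the following question:

> *When gradient noise decides which features are learned, how many independent attempts does a wide layer really make?*

We answer it for ReLU neurons, using the predictor, loss, initialization and algorithm of Barzilai and Shamir's two-layer results. Our contributions are as follows.

- In Section 4, we describe the joint behavior of the neurons. On the plateau, their pairwise cosine approaches the universal constant $c\approx0.79$ (Theorem 1). For additive targets, we identify the law of their limiting directions (Theorem 2). These directions are independent when the step size is much smaller than $d^{-k/2}$. When it is much larger, they are the winners of a race between diffusions whose noises have correlation $c$.

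- In Section 5, we derive sharp exponents. In the second regime, $p$ neurons find about $p^{0.63}$ directions, and finding all of them requires about $p^{4.76}$ neurons. Recovering every neuron of a simple ReLU teacher requires about $p^{16.97}$ (Theorem 3). No width makes the network itself a good predictor (Theorem 4). These statements describe the limit of infinitely many iterations, so further training does not help. We also quantify how much dropout repairs.

To our knowledge, these are the first width lower bounds caused by the sharing of gradient noise. Several ingredients have precedents. The covariance of the noise across neurons is the second-order term in the equations of Saad and Solla (1995), and for ReLU it is an arc-cosine kernel (Cho and Saul, 2009). Demir and Dogan (2026) study the teacher-orthogonal part of the first layer under SGD. Ben Arous et al. (2022) derive diffusion limits for SGD, and compute lottery probabilities that arise from initialization. Chen et al. (2023) show that noise can make neurons coincide. In our setting the neurons remain a fixed angle apart, and that angle determines the exponents.

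## 2. Setting and Preliminaries

**Predictor and loss.** Inputs are $x\sim\mathcal N(0,I_d)$, and labels are $y=f^\star(x)$. The predictor is $f_t(x)=\sum_{i=1}^m\sigma(w_{i,t}^\top x)$, where $\sigma(s)=\max(s,0)$. The loss on a sample is $-yf_t(x)$. The weights are initialized independently from $\mathcal N(0,I_d/d)$.

**Standard SGD.** Each iteration uses a fresh sample:
$$
w_{i,t+1}=w_{i,t}+\eta\,\xi_{i,t}\,y_t\,\sigma'(w_{i,t}^\top x_t)\,x_t. \tag{1}
$$
Vanilla SGD has $\xi_{i,t}=1$. To cover dropout (Srivastava et al., 2014) at the same time, we fix $q\in(0,1]$ and let the $\xi_{i,t}$ be independent, equal to $1/q$ with probability $q$ and to $0$ otherwise. Thus vanilla SGD is the case $q=1$. For every $q$, the mean update is $\eta\mu(w)$, where
$$\mu(w):=\mathbb E[y\,\sigma'(w^\top x)\,x].$$

**Target functions.** The target depends on $x$ only through $p$ orthonormal directions $u_1,\dots,u_p$. Let $P_U$ be the projection onto their span, and let $P_\perp=I-P_U$. The *alignment* of $w$ is $\|P_Uw\|/\|w\|$. Theorem 1 allows any such target. The other results concern additive ones.

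**Assumption 1.** The target is $f^\star(x)=\sum_{j=1}^p\phi(u_j^\top x)$ for a fixed even function $\phi$. Under the standard Gaussian measure, $\phi$ has mean zero, $\phi\in L_4$ and $\phi'\in L_2$. Let $g_n$ be the product of the $n$-th normalized Hermite coefficients of $\sigma$ and $\phi$. Then $g_n\ge0$ for all $n$, and $g_n>0$ for some $n\ge4$.

Write $g(\rho)=\sum_ng_n\rho^n$, and let $k$ be the least $n$ with $g_n>0$. All even Hermite coefficients of ReLU are nonzero, so $k$ is the information exponent. Examples with $k=2$ are $\phi(s)=e^{-1/2}-\cos s$ and $\phi(s)=|s|-\sqrt{2/\pi}$. The latter gives a centered ReLU teacher with the $2p$ neurons $\pm u_j$. For even $k\ge4$, the Hermite polynomial $(-1)^{k/2-1}H_k$ is an example.

**Additional notation.** We write $\mathbb E_t$ for expectation given the history up to time $t$, and set
$$
\nu:=\frac{\mathbb E y^2}{2q},\qquad t_0:=\frac1{\nu\eta^2d},\qquad K(r):=q\Big(1-\frac{\arccos r}{\pi}\Big).
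$$
On $[-0.8,0.8]$, the function $K(r)-r$ has derivative in $[-1,-1/4]$. It is positive at $0$ and negative at $0.8$. Throughout, $c$ denotes its unique zero in $(0,0.8)$. For $q=1$ we have $c=\cos\theta\approx0.7898$, where $\theta\approx0.6603$ solves $\cos\theta=1-\theta/\pi$.

## 3. How Shared Noise Couples the Neurons

This section explains the mechanism informally.

**A fixed point for the angle.** Consider vanilla SGD on the plateau. Each update is nearly orthogonal to the current weights. Hence $\|w_i\|^2$ grows by about $\eta^2y^2d$ whenever neuron $i$ is active, and the noise overtakes the initialization at time $t_0$. The inner product $w_i^\top w_{i'}$ grows by the same amount whenever both neurons are active.

If their cosine is $r$, the ratio of these two growth rates is $K(r)$. The cosine therefore moves toward a fixed point of $K$. Orthogonal neurons attract each other, because they share half of their updates. Nearly equal neurons separate, because $K$ has infinite slope at $1$. The stable point is $c$.

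**Every neuron has the same favorites.** At this fixed point, the noises of two neurons along a target direction $u_j$ also have correlation $c$. We may think of the ticket of neuron $i$ for direction $j$ as
$$\sqrt c\,G_j+\sqrt{1-c}\,Z_{ij},$$
where all variables are independent standard Gaussians. A winning ticket has size about $\sqrt{2\log p}$. For a typical direction, $G_j$ is of order one, so the private term must reach this size alone. This happens with probability about $p^{-1/(1-c)}$, compared with $1/p$ for independent tickets.

To make this rigorous, we must control the dynamics over an infinite horizon. Also, for $k\ge4$ a ticket is not Gaussian: it is determined by the explosion time of a nonlinear diffusion. A scaling symmetry will show that the exponents are nevertheless the same for every $k$.

## 4. The Joint Law of the Neurons

We begin with the plateau. Let $\bar c$ solve $\bar c'=K(\bar c)-\bar c$ with $\bar c(0)=0$. This solution increases to $c$.

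**Theorem 1.** *Fix $p$ and $q$, and suppose that $\mathbb Ey^2$ is bounded below and $\mathbb Ey^4$ is bounded above, uniformly in $d$. Let $\bar\rho,\psi,T$ depend on $d$, and suppose that $\|\mu(w)\|\le\psi$ whenever $w$ has alignment at most $\bar\rho$. Assume that as $d\to\infty$,*
$$\eta\sqrt d\to0,\qquad\bar\rho\to0,\qquad\log T=o(d),\qquad T\psi^2=o(d).$$
*Fix $i\ne i'$, and let $\tau$ be the first time that either neuron has alignment above $\bar\rho$. Then, in probability,*
$$
\max_{t\le T,\ t<\tau}\Big|\cos\angle(w_{i,t},w_{i',t})-\bar c\big(\log(1+t/t_0)\big)\Big|\to0 .
$$

The proof is in Appendix A. The two-layer lower bounds of Barzilai and Shamir satisfy these hypotheses and show that $\tau>T$ with high probability. So the theorem describes their plateaus in full, including the one of length $\exp(d^{1/3})$ for periodic targets.

We next describe what is eventually learned. Let $G_j$ and $Z_{ij}$ be independent standard Brownian motions, and let $B_{ij}=\sqrt c\,G_j+\sqrt{1-c}\,Z_{ij}$. Let $Y_{ij}$ be the solution of
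$$
Y(s)=b(s)+\int_0^s\big(Y(r)/\sqrt r\big)^{k-1}dr \tag{2}
$$
with $b=B_{ij}$. For each $i$, the *winner* is a pair consisting of an index $j$ and a sign.

- If $k\ge4$, then $j$ is the index of the first $Y_{ij}$ to explode, and the sign is that of the explosion.
- If $k=2$, then $e^{-2\sqrt s}Y_{ij}(s)\to\Xi_{ij}:=\int_0^\infty e^{-2\sqrt r}dB_{ij}(r)$. The index $j$ maximizes $|\Xi_{ij}|$, and the sign is that of $\Xi_{ij}$.

**Theorem 2.** *Fix $m,p,q$ and suppose that Assumption 1 holds. In both regimes below, with probability tending to one as $d\to\infty$, there are indices $J_i$ and signs $\epsilon_i$ such that*
$$\lim_{t\to\infty}w_{i,t}/t=\eta\, g(1)\,\epsilon_iu_{J_i}\qquad\text{for all }i\le m.$$

*(a) If $\eta d^{k/2}\to0$, the pairs $(J_i,\epsilon_i)$ converge in law to independent uniform pairs.*

*(b) If $\eta d^{k/2}\to\infty$ and $\eta\sqrt d\to0$, they converge jointly in law to the winners defined above.*

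The proof is in Appendix B. The limit in (b) does not depend on the step size. By homogeneity of ReLU, shrinking the initialization has the same effect on the directions as enlarging $\eta$.

## 5. Applications

Here "with high probability" means with probability tending to one when first $d\to\infty$ and then $p\to\infty$. The proofs are in Appendix C.

### 5.1 The Width Needed to Find Every Direction

In regime (a), the coupon collector bound shows that $3p\ln p$ neurons find all $2p$ signed directions. For regime (b), define
$$\Lambda(\gamma):=1-\frac1c\Big(1-\sqrt{\gamma(1-c)}\Big)_+^2 .$$

**Theorem 3.** *In regime (b), let $m=\lceil p^\gamma\rceil$ for a fixed $\gamma>0$. With high probability, the following hold.*

1. *If $1-c\le\gamma\le\frac1{1-c}$, the number of distinct $J_i$ is $p^{\Lambda(\gamma)+o(1)}$.*
2. *If $\gamma>\frac1{1-c}$, all $p$ directions are found.*
3. *Suppose that $k=2$. If $\gamma>\frac{1+\sqrt c}{1-\sqrt c}$, all $2p$ signed directions are found. If $\gamma<\frac{1+\sqrt c}{1-\sqrt c}$, at least one is missed.*

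For vanilla SGD, $1/(1-c)=\pi/\theta\approx4.76$. Below this exponent, only a vanishing fraction of the directions is found. The missing summands of $f^\star$ are independent of the limiting features, so no readout of those features explains a constant fraction of the variance. The threshold in part 3 is about $16.97$. For $\phi(s)=|s|-\sqrt{2/\pi}$, it is the threshold for recovering all the teacher's neurons.

### 5.2 Failure at Every Width

Even when all directions are found, the neurons are spread very unevenly among them. Let $R^2$ be the limit, as $t\to\infty$, of the squared correlation coefficient of $f_t(x)$ and $f^\star(x)$. This is the fraction of variance explained by the best affine rescaling of the network.

**Theorem 4.** *In regime (b), for every sequence of widths $m=m(p)$, with high probability*
$$R^2\le p^{-2c/(1+c)+o(1)},$$
*and the exponent is attained when $m\ge p$. In regime (a), if $m\ge3p\ln p$, then with high probability $R^2$ is at least a positive constant depending only on $\phi$.*

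### 5.3 The Effect of Dropout

With the correlation loss, dropout does not alter the population objective. For a single neuron, it only skips updates and rescales the others. It does, however, change the joint law of the neurons. Since $c\le q$, the width exponent tends to $1$ as $q\to0$. The following table gives rounded exponents.

| | Regime (a) | Regime (b), $q=1/2$ | Regime (b), vanilla |
|---|---|---|---|
| Correlation of tickets | $0$ | $0.298$ | $0.790$ |
| Width to find all directions | $p\log p$ | $p^{1.42}$ | $p^{4.76}$ |
| Directions found by $p$ neurons | $\Theta(p)$ | $p^{0.91}$ | $p^{0.63}$ |
| $R^2$ at large width | $\Theta(1)$ | $p^{-0.46}$ | $p^{-0.88}$ |

## 6. Discussion and Some Open Questions

Neurons that never interact through the loss can still be strongly coupled by the data they share. Gradient flow misses this effect. So does any model that replaces SGD noise by isotropic Gaussian noise, since such noise keeps the neurons independent.

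Our results leave several questions open. We let $d\to\infty$ before $p\to\infty$, and we have not shown that $d=\mathrm{poly}(p)$ suffices. We also use the correlation loss. With the squared loss, the residual may later send redundant neurons toward the missing directions, and the cost might then appear in training time instead of width. Finally, it would be interesting to find the analogue of $\theta$ in the hidden layers of a deep network.

## References

- D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- G. Ben Arous, R. Gheissari and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 2021.
- G. Ben Arous, R. Gheissari and A. Jagannath. High-dimensional limit theorems for SGD: effective dynamics and critical scaling. arXiv:2206.04030, 2022.
- F. Chen, D. Kunin, A. Yamamura and S. Ganguli. Stochastic collapse: how gradient noise attracts SGD dynamics towards simpler subnetworks. arXiv:2306.04251, 2023.
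- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- Y. S. Chow. A martingale inequality and the law of large numbers. *Proc. AMS*, 1960.
- S. Demir and Z. Dogan. Decomposing SGD dynamics in neural networks: teacher-induced spikes and variance inflation. arXiv:2611.24908, 2026.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- J.-D. Deuschel and D. Stroock. *Large Deviations*. Academic Press, 1989.
- B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.
- I. Helland. Central limit theorems for martingales with discrete or continuous time. *Scand. J. Statist.*, 1982.
- K. Oko, Y. Song, T. Suzuki and D. Wu. Learning sum of diverse features. *COLT*, 2024.
- Y. Ren and J. Lee. Learning orthogonal multi-index models: a fine-grained information exponent analysis. Preprint, 2024.
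- Y. Ren, E. Nichani, D. Wu and J. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. Preprint, 2025.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- D. Saad and S. Solla. On-line learning in soft committee machines. *Phys. Rev. E*, 1995.
- B. Şimşek, A. Bendjeddou and D. Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. arXiv:2411.08798, 2024.
- N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever and R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.

## Appendix A. Proof of Theorem 1

In Appendices A and B we divide all weights by $\eta$. The step size becomes $1$, and $w_{i,0}\sim\mathcal N(0,\nu t_0I)$. We write $n=t+t_0$ and $z_i=P_\perp w_i$. Note that $t_0\to\infty$. Constants may depend on $p,q,\phi$ and the moment bounds, but not on $d$ or $\eta$.

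### A.1 Martingale Tools

We use three standard results.

- **Maximal inequality** (Chow, 1960). If $M$ is a martingale with $M_0=0$, and $a_t>0$ is deterministic and nondecreasing, then $\Pr(\exists t:|M_t|\ge a_t)\le\sum_t\mathbb E(M_t-M_{t-1})^2/a_t^2$.
- **Almost supermartingales** (Robbins and Siegmund, 1971). Suppose that $V_t,a_t,e_t\ge0$ are adapted, $\mathbb E_tV_{t+1}\le V_t-a_t+e_t$ and $\sum e_t<\infty$. Then almost surely $V_t$ converges and $\sum a_t<\infty$.
- **Functional central limit theorem** (Helland, 1982). Suppose that a sequence of vector martingales satisfies the conditional Lindeberg condition, and that its predictable covariation at each time $s$ converges in probability to $s\Sigma$. Then it converges in law to a Brownian motion with covariance $\Sigma$.

### A.2 A Modified Process

In (1), replace $\sigma'(w_i^\top x)$ by $\sigma'(v_i^\top x)$, where $v_i=w_i$ if $w_i$ has alignment at most $\bar\rho$, and $v_i=z_i$ otherwise. Each modified neuron equals the true one up to and including the first time its alignment exceeds $\bar\rho$. Write $a_i=\xi_i\sigma'(v_i^\top x)$.

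The signs of $v_i^\top x$ and $z_i^\top x$ can differ only if $|z_i^\top x|/\|z_i\|\le2\bar\rho\|P_Ux\|$. Given $P_Ux$, this has probability $O(\bar\rho\|P_Ux\|)$. Also, the variables $z_i^\top x$ are independent of $P_Ux$, and two half-spaces with normals at angle $\vartheta$ intersect in Gaussian measure $(\pi-\vartheta)/(2\pi)$. Hence, for any function $\chi$ of $P_Ux$,
$$
\mathbb E_t[\chi\, a_ia_{i'}]=\frac{\mathbb E\chi}{2q}K_{ii'}+O\big(\bar\rho\,\mathbb E[\,|\chi|\,\|P_Ux\|\,]\big), \tag{3}
$$
where $K_{ii}=1$, and $K_{ii'}=K(\cos\angle(z_i,z_{i'}))$ for $i\ne i'$.

**Lemma 5.** *Under the hypotheses of Theorem 1, let $Q_{ii'}(t)=z_{i,t}^\top z_{i',t}/(\nu dn)$ for the modified process. Then, in probability and uniformly over $t\le T$, we have $Q_{ii}(t)\to1$, and $Q_{ii'}(t)-\bar c(\log(n/t_0))\to0$ for $i\ne i'$.*

*Proof.* Stop the process when $Q_{ii}$ or $Q_{i'i'}$ leaves $[1/2,2]$. For $Q=Q_{ii'}$, allowing $i=i'$, the update gives
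$$
Q(t+1)=Q(t)+\frac{D_t-Q(t)}{n+1},\qquad
D_t=\frac{y^2a_ia_{i'}\|P_\perp x\|^2+ya_i\,x^\top z_{i'}+ya_{i'}\,x^\top z_i}{\nu d}.
$$
The variable $\|P_\perp x\|^2/d$ is independent of $y$ and equals $1+O(d^{-1/2})$ in $L_2$. By (3), the first term of $D_t$ has conditional mean $K_{ii'}+o(1)$. The other two have conditional means $O(\psi\sqrt{n/d})$. After division by $n+1$, these sum to $O(\psi\sqrt{T/d})=o(1)$.

Moreover, $\mathbb E_tD_t^2\le C(1+n/d)$. The martingale $\sum_t(D_t-\mathbb E_tD_t)/(n+1)$ therefore has variance $O(1/t_0+\log(1+T)/d)=o(1)$. By the maximal inequality,
$$
Q(t)=Q(0)+\sum_{t'<t}\frac{K_{ii'}(t')-Q(t')+o(1)}{t'+t_0+1}+\mathcal R_t,\qquad\max_{t}|\mathcal R_t|\to0\ \text{in probability}. \tag{4}
$$

For $i=i'$, set $\bar Q=1$. For $i\ne i'$, set $\bar Q(t)=\bar c(\log(n/t_0))$, which satisfies
$$\bar Q(t+1)=\bar Q(t)+\frac{K(\bar Q(t))-\bar Q(t)+O(1/t_0)}{n+1}.$$
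In both cases $Q(0)-\bar Q(0)\to0$ in probability. Let $\Delta=Q-\mathcal R-\bar Q$. On the diagonal, (4) gives
$$|\Delta_{t+1}|\le\Big(1-\frac1{4(n+1)}\Big)|\Delta_t|+\frac{o(1)}{n+1}.$$
By induction $\max_t|\Delta_t|=o(1)$, so with probability tending to one the process is never stopped.

Off the diagonal, the cosine is now $Q+o(1)$. The same inequality then holds as long as $|\Delta_t|$ is below a small constant, because $K(r)-r$ has derivative in $[-1,-1/4]$ near $[0,c]$. The same induction completes the proof. ∎

Before time $\tau$, the modified neurons are the true ones, and the cosine of $w_i,w_{i'}$ differs from that of $z_i,z_{i'}$ by $O(\bar\rho^2)$. This proves Theorem 1.

## Appendix B. Proof of Theorem 2

### B.1 The Population Gradient

For one neuron, write $X_j=u_j^\top w$, $\rho_j=X_j/\|w\|$ and $\mu_j=u_j^\top\mu(w)$. Since $\sigma',\phi'\in L_2$, we have $\sum ng_n<\infty$, so $g\in C^1[-1,1]$. The Hermite expansion gives $\mathbb E[y\sigma(w^\top x)]=\|w\|\sum_jg(\rho_j)$. Differentiating,
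$$
\mu(w)=\sum_jg'(\rho_j)u_j-S\frac w{\|w\|},\qquad S:=\sum_j\big(\rho_jg'(\rho_j)-g(\rho_j)\big)\ge0. \tag{5}
$$
By Assumption 1, the function $\Gamma(\rho)=g'(\rho)/\rho$ is even and strictly increasing in $|\rho|$. If $\rho_1\ge|\rho_j|$ for all $j$, then $\rho_1^2\ge\sum_j\rho_j^2/p$, and so
$$
\mu_1\ge g'(\rho_1)\Big(1-\sum_j\rho_j^2\Big)+\rho_1g(\rho_1)\ge\frac{g_k}p\rho_1^{k-1}. \tag{6}
$$

### B.2 A Large Lead Is Permanent

Call a neuron *$(A,\delta)$-committed to $(j,\epsilon)$* at time $t$ if $L:=\epsilon X_j$ satisfies
$$
\max_{j'\ne j}|X_{j'}|\le(1-\delta)L,\qquad\|z\|^2\le2\nu dn,\qquad L\ge A\sqrt n,\qquad
\min\Big\{1,\frac L{\sqrt{dn}}\Big\}^{k-1}\ge\frac{AL}n .
$$

**Lemma 6.** *Fix $\delta\in(0,1)$. If a neuron is $(A,\delta)$-committed to $(j,\epsilon)$, then $w_t/t\to g(1)\epsilon u_j$ with conditional probability at least $1-C_\delta A^{-2/k}$.*

*Proof.* We may assume that $A$ is large and, by symmetry, that $(j,\epsilon)=(1,+)$. Let $n_1$ and $L$ be the values at the time of commitment, and set $r=n/n_1$. Summing over subsequent times,
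$$\sum_t(Lr)^{-2}\le Cn_1/L^2\le CA^{-2}. \tag{7}$$
Let $\tau$ be the first time at which $X_1<Lr/2$, or $|X_j|>(1-\delta/2)X_1$ for some $j\ne1$.

*The orthogonal part.* By (5), $z^\top\mu(w)\le0$. Thus $\mathbb E_t\|z_{t+1}\|^2\le\|z_t\|^2+Cd$, and
$$\frac{\|z_t\|^2}{dn_1r^{4/3}}+\sum_{l\ge1}\frac C{n_1((n+l)/n_1)^{4/3}}$$
is a nonnegative supermartingale with bounded initial value. Except with probability $CA^{-2/k}$, it stays below $A^{2/k}$. In that case, at all times,
$$\|z_t\|\le A^{1/k}\sqrt{dn_1}\,r^{2/3}. \tag{8}$$

*The leading coordinate.* The increments of $X$ have bounded second moments. By (7) and the maximal inequality, the martingale part of $X_1$ always has absolute value at most $Lr/2$, except with probability $CA^{-2}$. Before $\tau$, (8) gives
$$\rho_1\ge\frac{X_1}{\sqrt pX_1+\|z\|}\ge C^{-1}A^{-1/k}\min\Big\{1,\frac L{\sqrt{dn_1}}\Big\}.$$
By (6) and commitment, $\mu_1\ge C^{-1}A^{1/k}L/n_1\ge L/n_1$. Hence, up to and including time $\tau$,
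$$X_1\ge L+(n-n_1)L/n_1-Lr/2=Lr/2.$$

*The other coordinates.* For $j\ne1$, let $V=\min\{X_j^2/X_1^2,1\}$, with $V=1$ if $X_1\le0$. Before $\tau$, this bounded function of $X$ is smooth on a ball of radius $\delta X_1/10$ about the current point. On that ball its gradient is $O(1/X_1)$ and its Hessian is $O(1/X_1^2)$. So for every displacement $\Delta$, the change in $V$ is at most $C_\delta\|\Delta\|/X_1$ in absolute value, and the first-order Taylor remainder is at most $C_\delta\|\Delta\|^2/X_1^2$. By (5),
$$
\mathbb E_tV_{t+1}\le V_t-\frac{2V_t}{\|w_t\|}\big(\Gamma(\rho_1)-\Gamma(\rho_j)\big)+\frac{C_\delta}{(Lr)^2},\qquad
\mathbb E_t(V_{t+1}-V_t)^2\le\frac{C_\delta}{(Lr)^2}. \tag{9}
$$
Here $\Gamma(\rho_1)\ge\Gamma(\rho_j)$, and initially $V\le(1-\delta)^2$. By (7) and the maximal inequality, $V<(1-\delta/2)^2$ up to and including time $\tau$, except with probability $C_\delta A^{-2}$.

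*Convergence.* On the intersection of these events, $\tau=\infty$ and $\|z_t\|/X_1\to0$. Eventually $\rho_1\ge1/\sqrt{2p}$, so $\Gamma(\rho_1)-\Gamma(\rho_j)$ is bounded away from zero. Apply the Robbins–Siegmund theorem to (9), stopped at $\tau$. It shows that $V_t$ converges and that $\sum V_t/\|w_t\|<\infty$. The law of large numbers gives $\|w_t\|=O(t)$, so $V_t\to0$.

Thus $w_t/\|w_t\|\to u_1$, and $\mu(w_t)\to g(1)u_1$ by (5). The martingale law of large numbers now gives $w_t/t\to g(1)u_1$. ∎

### B.3 The Limiting Equation

Let $\beta=\frac12-\frac1{4k^2}$ and $\|b\|_s=\sup_{0<r\le s}|b(r)|/r^\beta$. Write (2) as $Y=b+\mathcal IY$. If $\|Y\|_s,\|\hat Y\|_s\le M$, then
$$
\|\mathcal IY-\mathcal I\hat Y\|_s\le kM^{k-2}\int_0^s\|Y-\hat Y\|_r\,r^{-\lambda}dr,\qquad\lambda=\frac12+\frac{k-2}{4k^2}<1. \tag{10}
$$
Let $E$ be the space of continuous paths such that $b(s)/(s^\beta+s)\to0$ at $0$ and at $\infty$, with the corresponding weighted supremum norm. It is a separable Banach space that carries Brownian motion.

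By (10), Picard iteration and Gronwall's inequality, each $b\in E$ has a unique solution on a maximal interval $[0,\zeta(b))$. For $s<\zeta(b)$, this solution depends continuously on the forcing in the norm $\|\cdot\|_s$. For $k=2$ the equation is linear, and $\zeta=\infty$.

**Lemma 7.** *Let $k\ge4$. Then $\zeta:E\to(0,\infty]$ is continuous. If $\zeta(b)<\infty$, then $Y$ tends to $+\infty$ or to $-\infty$ at that time. For a Brownian motion $B$, the variable $\zeta(B)$ is almost surely finite and has no atoms.*

*Proof.* Work on a bounded time interval. Once $|Y-b|>2\sup|b|$, the quantity $|Y-b|$ increases, and
$$
\frac{d}{ds}|Y-b|^{2-k}=-(k-2)\Big(\frac Y{Y-b}\Big)^{k-1}s^{-(k-1)/2}. \tag{11}
$$
So an unbounded solution diverges with a fixed sign, and explosion follows within time $O(|Y-b|^{2-k})$. Together with continuous dependence, this gives upper semicontinuity of $\zeta$. Continuous dependence alone gives lower semicontinuity.

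Now take $b=B$. By Tanaka's formula, $|Y|$ is the sum of $\mathcal I|Y|$, a Brownian motion $W$ and a nondecreasing process. Consider the event that $W(r)-W(s)\ge\sqrt s$ for all $r\in[2s,3s]$. On this event, for $r\in[2s,3s]$ before explosion,
$$|Y(r)|\ge\sqrt s+\int_{2s}^r\big(|Y|/\sqrt{3s}\big)^{k-1}.$$
For large $s$, this forces explosion by time $2s+O(\sqrt s)<3s$. The events for $s=4,4^2,\dots$ are independent and have the same positive probability. Hence $\zeta(B)<\infty$ almost surely.

To exclude atoms, let $h(s)=\min(s,1)$. Let $Y$ and $\hat Y$ be driven by $b$ and $b+ah$, where $a>0$. Their difference $D=\hat Y-Y$ solves a linear integral equation with forcing $ah$ and a nonnegative coefficient. Thus $D>0$ for $s>0$.

Suppose that both solutions tend to $+\infty$ at the same finite time. Integrating (11) backward from that time gives $\hat Y/Y\to1$. On the other hand, near that time,
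$$
(\log D)'\ge(k-1)Y^{k-2}s^{-(k-1)/2}\ge\big(\log(Y-b)\big)'.
$$
So $D/(Y-b)$ is bounded away from zero, which is a contradiction. The case of $-\infty$ is symmetric. Each line $b+\mathbb Rh$ therefore contains at most two paths with any given finite explosion time. Since $B(1)$ is Gaussian and independent of $B-B(1)h$, there are no atoms. ∎

For fixed $i$, the motions $B_{i1},\dots,B_{ip}$ are independent. Thus the winners in Section 4 are almost surely well defined.

### B.4 Proof of the Theorem

Let $\omega^2=\mathbb E[y^2(u_1^\top x)^2]/(2q)$, and define $N=\Theta(d^{k-1})$ by
$$kg_k\big(\omega/\sqrt{\nu d}\big)^{k-1}=\omega/\sqrt N. \tag{12}$$
Then $s_0:=t_0/N=\Theta(\eta^{-2}d^{-k})$. We first treat regime (b), in which $s_0\to0$.

**The noise.** Use the modified process with $\bar\rho=d^{-1/2+1/(4k)}$ and $T=N\log d$. By (5), we may take $\psi=C\bar\rho^{k-1}$, so Lemma 5 applies.

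At time $s=n/N$, set $Y^d_{ij}(s)=u_j^\top w_{i,t}/(\omega\sqrt N)$. Extend this as a step function that vanishes before $s_0$. For $s\ge s_0$, let $b^d_{ij}$ be the sum of the initial value $Y^d_{ij}(s_0)$ and the martingale part, and set $b^d_{ij}=0$ earlier.

Since $\phi$ is even and the target is symmetric in the $u_j$,
$$\mathbb E[y^2(u_j^\top x)(u_{j'}^\top x)]=2q\omega^2\mathbf 1_{j=j'}.$$
By (3), the increments of $b^d_{ij}$ and $b^d_{i'j'}$ have conditional covariance $(K_{ii'}\mathbf 1_{j=j'}+o(1))/N$. For $i\ne i'$ and $s$ bounded away from zero, Lemma 5 gives $K_{ii'}\to K(c)=c$. The increments are dominated by $C(1+|y|\|P_Ux\|)/\sqrt N$, so the Lindeberg condition holds. The initial values are of order $\sqrt{s_0}$. Therefore $(b^d_{ij})$ converges in law to $(B_{ij})$.

Near zero, the maximal inequality gives
$$\limsup_{d\to\infty}\Pr(\|b^d_{ij}\|_s>\varepsilon)\le Cs^{1-2\beta}/\varepsilon^2.$$
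We may therefore use Skorokhod's representation and pass to subsequences. After doing so, almost surely $\|b^d_{ij}-B_{ij}\|_s\to0$ for all $s$, and the conclusions of Lemma 5 hold.

**The drift.** Fix $i$ and $s_1<\min_j\zeta(B_{ij})$, and let $M=1+\max_j\|Y_{ij}\|_{s_1}$. Recall that $s_0\ge1/N$. As long as $\max_j\|Y^d_{ij}\|_s\le M$, the alignment of neuron $i$ is at most
$$CMd^{-1/2}N^{1/(4k^2)}=o(\bar\rho).$$
During this period the modified neuron is the true one, and $\|w_i\|^2=(1+o(1))\nu dn$. Since $\sqrt N\bar\rho^{k+1}\to0$, equations (5) and (12) give, uniformly,
$$
\mu_j=kg_k\rho_j^{k-1}+O(\bar\rho^{k+1})=\frac\omega{\sqrt N}\Big[(1+o(1))\big(Y^d_{ij}(s)/\sqrt s\big)^{k-1}+o(1)\Big].
$$
Consecutive grid times have ratio $1+O(1/t_0)$. Thus $Y^d_{ij}-b^d_{ij}-\mathcal IY^d_{ij}$ tends to zero in the weighted norm, up to and including the first time the bound $M$ fails. By (10) and Gronwall's inequality, this bound does not fail before $s_1$ when $d$ is large, and $\|Y^d_{ij}-Y_{ij}\|_{s_1}\to0$.

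**Commitment.** In the rescaled variables, and for large $d$, the last two conditions of commitment require that
$$|Y_{ij}|/\sqrt s\qquad\text{and}\qquad\sqrt s\,\big(|Y_{ij}|/\sqrt s\big)^{k-2}$$
exceed fixed multiples of $A$. If $k\ge4$, both quantities diverge for the winner at its explosion time, while the other coordinates remain bounded. If $k=2$, both diverge as $s\to\infty$, and the ratios of the other coordinates to the winner have limits in $(-1,1)$.

Fix an outcome $(j_i,\epsilon_i)_{i\le m}$, and let $P$ be the probability that these are the winners. By the preceding paragraph, for every $A$,
$$
\liminf_{d\to\infty}\Pr\big(\text{each neuron $i$ is at some time $(A,\delta)$-committed to }(j_i,\epsilon_i)\big)\ge P-o_\delta(1),
$$
where $o_\delta(1)$ does not depend on $A$ and vanishes as $\delta\to0$. Each neuron is a Markov chain, so Lemma 6 applies at its first such time. Let $A\to\infty$ and then $\delta\to0$. The probability that the neurons have the prescribed limits has limit inferior at least $P$. These events are disjoint and the values $P$ sum to one, which proves (b).

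**Regime (a).** Now $s_0\to\infty$. Put $N'=\sqrt{Nt_0}=o(t_0)$ and
$$\tilde Y_{ij}(s)=u_j^\top w_{i,\lfloor sN'\rfloor}/(\omega\sqrt{t_0}).$$
The initial values are independent $\mathcal N(0,\nu/\omega^2)$ variables. Work on a bounded interval of $s$, and stop if $\|\tilde Y_i\|$ exceeds a large constant or $\|z_i\|$ halves.

Until then $\|\mu\|=O(N^{-1/2})$. So, in probability, $z_i$ moves by $O(N'/\sqrt N+\sqrt{dN'})=o(\|z_{i,0}\|)$. The martingale part of $\tilde Y_{ij}$ has variance $O(N'/t_0)\to0$. By (5), (12) and Gronwall's inequality, $\tilde Y_{ij}$ converges to the solution of $\tilde Y'=\tilde Y^{k-1}$.

Under this equation, the coordinate of largest initial absolute value diverges, and the absolute ratios of the others to it do not increase. When it reaches a large enough constant, the neuron is committed to it. The last condition of commitment holds because $n/N\to\infty$. Lemma 6 now gives (a), exactly as above. ∎

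## Appendix C. Proofs for Section 5

By Theorem 2, it suffices to study the limiting winners. The counting below is analogous to that in the random energy model (Derrida, 1981).

### C.1 Scores and Large Deviations

Let $\ell=\sqrt{2\ln p}$. We use the Gaussian large deviation principle (Deuschel and Stroock, 1989, Section 3.4). Let $B$ be a centered Gaussian element of a separable Banach space, with Cameron–Martin norm $|\cdot|_H$. The unit ball $\mathcal K$ of this norm is compact. For closed sets $\mathcal C$ and open sets $\mathcal O$,
$$
\Pr(B/\ell\in\mathcal C)\le p^{-\inf_{\mathcal C}|h|_H^2+o(1)},\qquad
\Pr(B/\ell\in\mathcal O)\ge p^{-\inf_{\mathcal O}|h|_H^2-o(1)}. \tag{13}
$$

Each neuron chooses the index that maximizes a score $F(\sqrt c\,G_j+\sqrt{1-c}\,Z_{ij})$. For $k=2$, we replace each Brownian motion by its normalized integral $\Xi$. The space is then $\mathbb R$, and $F=|\cdot|$. For $k\ge4$, the space is $E$, and $F$ is a constant multiple of $\zeta^{-1/(2k-4)}$. In both cases $F$ is continuous.

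**Lemma 8.** *The constant can be chosen so that the following hold.*

1. *For each $a>0$, there is a linear bijection $\Theta_a$ that preserves the Gaussian law and satisfies $F(a\Theta_ab)=aF(b)$.*
2. *We have $F(h)\le|h|_H$ for all $h$.*
3. *For each $a>0$, there is an $h$ with $|h|_H=1$ and $F(ah)=a$, such that $\max_\pm F(b\pm ah)\ge a$ for every $b$.*

*Proof.* The case $k=2$ is immediate. For $k\ge4$, let $v=a^{4-2k}$ and $\Theta_ab(s)=\sqrt v\,b(s/v)$. Substitution in (2) shows that $a\Theta_aY$ is the solution driven by $a\Theta_ab$. Its explosion time is $v\zeta(b)$, which proves part 1.

The minimum of $|h|_H$ over $\{F\ge1\}$ is finite, because a large multiple of $\min(s,1)$ explodes and part 1 lets us rescale. It is attained by compactness, and it is positive because $F(0)=0$. By part 1, the minimum over $\{F\ge a\}$ is proportional to $a$. Normalize $F$ so that it equals $a$. This proves part 2, and gives a unit vector $h$ with $F(ah)=a$.

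Replacing $h$ by $\int|h'|$ preserves its norm. By comparison, it does not delay explosion. We may thus assume that $h$ is nondecreasing. Let $Y^\pm$ be driven by $b\pm ah$, and let $D=(Y^+-Y^-)/2$. As in Lemma 7, $D\ge0$. Since $k-1$ is odd,
$$(u+D)^{k-1}-(u-D)^{k-1}\ge2D^{k-1}\qquad\text{for all real }u.$$
Hence $D\ge ah+\mathcal ID$, and $D$ dominates the solution driven by $ah$. One of $Y^\pm$ must explode by time $\zeta(ah)$, which proves part 3. ∎

In particular, (13) gives
$$\Pr(F(B)\ge a\ell)=p^{-a^2+o(1)}. \tag{14}$$
Define $\Phi_a(G)=\Pr\big(F(\sqrt c\,G+\sqrt{1-c}\,Z)\ge a\ell\mid G\big)$.

**Lemma 9.** *For fixed $a,\gamma>0$,*
$$\Pr\big(\Phi_a(G)\ge p^{-\gamma}\big)=p^{-(a-\sqrt{\gamma(1-c)})_+^2/c+o(1)}.$$
*If $\gamma(1-c)>a^2$, this probability is at least $1-p^{-3}$ for large $p$.*

*Proof.* By part 1 of Lemma 8, the law of $\Phi_a$ is unchanged if we define it using the event $F(\sqrt c\,G/\ell+\sqrt{1-c}\,Z/\ell)\ge a$.

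For the upper bound, we may assume that $\sqrt{\gamma(1-c)}<a$. Take $r\ge0$ and $\gamma'>\gamma$ with $\sqrt c\,r+\sqrt{\gamma'(1-c)}<a$. By part 2 and compactness, there is an $\varepsilon>0$ such that the event fails whenever $G/\ell$ is within $\varepsilon$ of $r\mathcal K$ and $Z/\ell$ is within $\varepsilon$ of $\sqrt{\gamma'}\mathcal K$. For such $G$, (13) gives $\Phi_a(G)\le p^{-\gamma'+o(1)}<p^{-\gamma}$. The remaining $G$ have probability at most $p^{-r^2+o(1)}$. Now maximize over $r$.

For the lower bound, take $r\ge0$ and $0<\gamma'<\gamma$ with $a':=\sqrt c\,r+\sqrt{\gamma'(1-c)}>a$. Let $h$ be given by part 3 for $a'$. By continuity, the event holds when $G/\ell$ is near $rh$ and $Z/\ell$ is near $\sqrt{\gamma'}h$. These conditions have probabilities at least $p^{-r^2-o(1)}$ and $p^{-\gamma'-o(1)}$, respectively. Now minimize over $r$.

For the last claim, we can take $r=0$ in the definition of $a'$. By part 3 and compactness, there is an $\varepsilon>0$ with the following property. Whenever $G/\ell$ is within $\varepsilon$ of $2\mathcal K$, the event holds for all $Z/\ell$ in the $\varepsilon$-ball about one of the points $\pm\sqrt{\gamma'}h$. Such $G$ satisfy $\Phi_a(G)\ge p^{-\gamma}$, and the others have probability at most $p^{-4+o(1)}$. ∎

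### C.2 Proof of Theorem 3

Given $G_1,\dots,G_p$, the indices $J_i$ are independent with a common law $(\alpha_j)_{j\le p}$. Fix $\varepsilon\in(0,1)$. By (14), the largest score of a given neuron is at least $(1+\varepsilon)\ell$ with probability $o(1)$. It is below $(1-\varepsilon)\ell$ with probability $\exp(-p^{\Omega(1)})$.

Apply Markov's inequality to the conditional probabilities of these two events. Since the scores are conditionally independent, with high probability we have, for all $j$,
$$
\tfrac12\Phi_{1+\varepsilon}(G_j)\le\alpha_j\le\Phi_{1-\varepsilon}(G_j)+\exp(-p^{\Omega(1)}). \tag{15}
$$
The $G_j$ are independent. Combine Lemma 9 with Markov's inequality and binomial concentration, and let $\varepsilon\to0$. For each fixed $\gamma'>0$, with high probability,
$$
\#\{j:\alpha_j\ge p^{-\gamma'}\}\le p^{\Lambda(\gamma')+o(1)},\qquad\text{with equality if }\Lambda(\gamma')>0. \tag{16}
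$$
If $\gamma'>1/(1-c)$, the last claim of Lemma 9 shows that this set contains every $j$.

For $\gamma'<\gamma$, all directions with $\alpha_j\ge p^{-\gamma'}$ are found with high probability. This gives part 2 and the lower bound in part 1.

For the upper bound, the conditional expectation of the number found is at most $\sum_j\min(1,m\alpha_j)$. Directions with $\alpha_j<p^{-\gamma-1}$ contribute $O(1)$. Applying (16) on a fine finite grid bounds the exponent of the sum by
$$\max_{\gamma'\ge\gamma}\big(\Lambda(\gamma')+\gamma-\gamma'\big).$$
The function $\Lambda(\gamma')-\gamma'$ is concave in $\sqrt{\gamma'}$ and is maximized at $\gamma'=1-c$. Since $\gamma\ge1-c$, the displayed maximum equals $\Lambda(\gamma)$.

For part 3, the bounds (15) also hold for signed directions, with one-sided Gaussian tails in place of $\Phi_a$. Since $\max_j|G_j|=(1+o(1))\ell$, the smallest of these tails is $p^{-(a+\sqrt c)^2/(1-c)+o(1)}$. The least likely signed direction therefore has conditional probability $p^{-(1+\sqrt c)/(1-\sqrt c)+o(1)}$. Below this exponent it is missed, and above it a union bound shows that all signed directions are found. ∎

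### C.3 Proof of Theorem 4

Let $m_j^\pm$ be the number of neurons whose direction converges to $\pm u_j$, and let $m_j=m_j^++m_j^-$. By Theorem 2, $f_t/t$ converges in $L_2$ to a positive multiple of
$$\sum_j\Big(\frac{m_j}2|u_j^\top x|+\frac{m_j^+-m_j^-}2u_j^\top x\Big).$$
This function has covariance $mg(1)$ with $f^\star$, and its variance is $\Theta(\sum_jm_j^2)$. The variance of $f^\star$ is $p\,\mathbb E\phi^2$. Hence, with constants depending only on $\phi$,
$$R^2=\Theta\Big(\frac1{p\,\Pi}\Big),\qquad\Pi:=\sum_j(m_j/m)^2. \tag{17}$$

In regime (a) with $m\ge3p\ln p$, the Chernoff bound gives $m_j\le4m/p$ for all $j$ with high probability. Thus $\Pi\le4/p$, as required.

In regime (b), the function $\Lambda(\gamma)-2\gamma$ is concave in $\sqrt\gamma$. It is maximized at $\gamma_2=(1-c)/(1+c)^2$, where
$$\Lambda(\gamma_2)=\Big(\frac{1-c}{1+c}\Big)^2>0,\qquad\Lambda(\gamma_2)-2\gamma_2=-\frac{1-c}{1+c}.$$
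Let $\mathcal J=\{j:\alpha_j\ge p^{-\gamma_2}\}$ and $\alpha=\sum_{j\in\mathcal J}\alpha_j$. By (16),
$$\alpha^2/|\mathcal J|\ge|\mathcal J|\,p^{-2\gamma_2}\ge p^{-(1-c)/(1+c)-o(1)}.$$

If $m\alpha\ge\ln p$, then with high probability at least $m\alpha/2$ neurons choose an index in $\mathcal J$. Cauchy–Schwarz then gives $\Pi\ge\alpha^2/(4|\mathcal J|)$. Otherwise, $\Pi\ge1/m\ge\alpha^2/(|\mathcal J|\ln p)$. In both cases, (17) gives the claimed upper bound on $R^2$.

Conversely, the conditional expectation of $\Pi$ is at most $1/m+\sum_j\alpha_j^2$. Directions with $\alpha_j<1/p$ contribute at most $1/p$ to the sum. Applying (16) on a fine finite grid gives $\sum_j\alpha_j^2\le p^{-(1-c)/(1+c)+o(1)}$. For $m\ge p$, Markov's inequality and (17) give the matching lower bound. ∎
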